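\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{LemmaB}{Lemma B.1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\begin{center}
{\LARGE\bf Sharp tuning parameter selection rules for nuclear norm regularized multivariate linear regression}\\[8pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Summary:} We study rules that bound the rank of the solution of nuclear norm regularized multivariate linear regression (NMLR) at a tuning parameter $\lambda$, given the dual solution $C^*(\lambda_0)$ at a larger parameter $\lambda_0$. We first give a two-sided rule that contains the rule PSR+ of Shang and Kong as a special case, and then derive from it a closed form that is free of the ambient dimension. Let $z_i$ be the $i$th singular value of $X^TC^*(\lambda_0)$, and let $\kappa$ be the ratio of the extreme nonzero singular values of the design $X$. Then the rank is at most $i-1$ whenever
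\[
\lambda_0\,\frac{z_i+\beta_i}{1+\beta_i}<\lambda<\lambda_0,\qquad \beta_i=\frac{(\kappa-1)^2}{2\kappa}\sqrt{i-1}.
\]
The constant $\beta_i$ is optimal for $i=2$ and every $\kappa$, and asymptotically optimal for every $i\ge2$ as $\kappa\to\infty$. For fixed $\kappa$, however, the square root is never the right order: an estimate in Schatten norms replaces it by $10(i-1)^{1/2-1/(8\kappa)}$. We also determine exactly which ranks are possible when only $X^TY$ is known. The steps certified by these rules can exceed those of PSR+, and those of the exact test over the Sasvi dome, by a power of the dimension.

\section{Introduction}
In a regression with many responses, the coefficient matrix is often assumed to have low rank, and a standard convex estimator penalizes its nuclear norm (Yuan et al., 2007). The tuning parameter controls the rank of this estimator only indirectly. It is therefore useful to know, before solving the problem, which parameters keep the rank below a given number.

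For the LASSO, the corresponding task is screening. El Ghaoui et al. (2012) introduced safe rules. Tibshirani et al. (2012) proposed the strong rules, which assume a slope bound that may fail. Wang et al. (2015) located the dual solution in a ball by means of projection inequalities. Shang and Kong (2019) carried this approach over to NMLR and obtained four rules for the rank, the strongest being PSR+. They later treated general convex losses (Shang and Kong, 2021). The related task of discarding subspaces was studied by Zhou and Zhao (2015) and Shang and Kong (2024). Other safe regions include the Sasvi dome (Liu et al., 2014), the gap ball (Fercoq et al., 2015), the dynamic Sasvi dome for general norms (Yamada and Yamada, 2021), and the RYU ball, which unifies the earlier balls (Tran et al., 2023).

When these regions are built from the solution at $\lambda_0$, every singular direction contributes to their size, including directions that are far from becoming active. The certified interval then shrinks as the dimension grows, even for an orthogonal design. This leads to the question: \emph{how far can the tuning parameter really be lowered, given the singular values observed at $\lambda_0$?}

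Our answer rests on three changes. We test a matrix that combines the primal and dual solutions. We compare the unknown solution with a pair obtained by thresholding, so that only the singular values that violate the dual constraint contribute to the error. Finally, we measure this error in Schatten norms other than the Frobenius norm. The contributions are as follows.
\begin{enumerate}
\item[(i)] We give a two-sided rule PSRt that contains PSR+, and deduce a closed-form rule PSRc. We prove that the constant of PSRc is optimal at rank one for every condition number, and asymptotically optimal at every rank for large condition numbers.
\item[(ii)] We give a rule PSRs that lowers the exponent $1/2$ of the rank for every fixed condition number. The exponent tends to zero as the design approaches orthogonality.
\item[(iii)] We give a rule PSRg that needs no dual solution, and prove that it is the best rule based on $X^TY$ alone.
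\end{enumerate}

Section 2 recalls the model and PSR+. Section 3 states the four rules, and Section 4 compares them with earlier ones. Section 5 concludes. Matrix tools are collected in Appendix A and the proofs of the rules in Appendix B.

\section{Preliminaries}
In this section we fix the notation and recall the facts about the dual problem that we need.

For a matrix $M$, let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be its singular values and $M^+$ its Moore--Penrose inverse. We write $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms, and $\|M\|_{(s)}=(\sum_j\sigma_j(M)^s)^{1/s}$ for the Schatten norm. The Euclidean norm of a vector is $|v|$, and $x_+=\max\{x,0\}$.

Let $0\ne X\in\R^{n\times p}$, $Y\in\R^{n\times q}$, $\lambda>0$ and $m=\min\{p,q\}$. NMLR is the problem
\begin{equation}\label{primal}
\min_{B\in\R^{p\times q}}\ \tfrac12\|Y-XB\|_F^2+\lambda\|B\|_* .
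\end{equation}
Its dual solution $C^*(\lambda)$ is the projection of $Y/\lambda$ on $\{C:\|X^TC\|_2\le1\}$. Primal and dual solutions are characterized by
\begin{equation}\label{kkt}
Y=XB^*(\lambda)+\lambda C^*(\lambda),\qquad X^TC^*(\lambda)\in\partial\|B^*(\lambda)\|_* .
\end{equation}
In particular, $B^*(\lambda)=0$ exactly when $\lambda\ge\lambda_{max}:=\|X^TY\|_2$.

Let $G=X^TX$, and let $a$ and $b$ be the smallest and largest \emph{nonzero} singular values of $X$. We put
\[
\kappa=\frac ba,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad \gamma=\frac{(\kappa-1)^2}{2\kappa}=\frac{2\delta^2}{1-\delta^2}.
\]
The condition number $\kappa$ is finite for every design, including those with $n<p$.

By Watson (1992), $Z\in\partial\|B\|_*$ if and only if there are orthonormal systems $(u_j)$, $(v_j)$ with
\begin{equation}\label{svd}
B=\sum_{j=1}^m d_ju_jv_j^T,\quad Z=\sum_{j=1}^m z_ju_jv_j^T,\quad d_j\ge0,\quad 0\le z_j\le1,\quad d_j(1-z_j)=0 .
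\end{equation}
We take both $(d_j)$ and $(z_j)$ nonincreasing. For the pair in \eqref{kkt}, $d_j>0$ implies $u_j=X^TC^*(\lambda)v_j$. Hence the columns of $B^*(\lambda)$ lie in the range of $X^T$, and the primal solution is unique:
\begin{equation}\label{unique}
B^*(\lambda)=X^+\bigl(Y-\lambda C^*(\lambda)\bigr).
\end{equation}

The following ball is known. It is the FNE ball in the terminology of Tran et al. (2023).

\begin{Lemma}\label{ball}
Suppose $X^T\tilde C\in\partial\|\tilde B\|_*$ and let $V=(Y-X\tilde B)/\lambda-\tilde C$. Then
\[
\bigl\|C^*(\lambda)-\tilde C-\tfrac12V\bigr\|_F\le\tfrac12\|V\|_F .
\]
\end{Lemma}

Indeed, with $E=C^*(\lambda)-\tilde C$ we have $X(B^*(\lambda)-\tilde B)=\lambda(V-E)$. Monotonicity of the subdifferential gives $\langle E,V-E\rangle\ge0$, which is the claim.

PSR+ (Shang and Kong, 2019, Theorem 3.7) uses such a ball. For $\lambda_0<\lambda_{max}$, it takes $\tilde C=C^*(\lambda_0)$ and a nonnegative multiple of $B^*(\lambda_0)$ as $\tilde B$. With $\hat C$ the center and $\rho$ the radius, it states that
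\begin{equation}\label{psr}
\sigma_i(X^T\hat C)<1-b\rho\quad\Longrightarrow\quad\rank B^*(\lambda)\le i-1 .
\end{equation}

\section{Tuning parameter selection rules}
This section presents the rules PSRt, PSRc, PSRs and PSRg. Throughout, $1\le i\le m$.

The matrix $X^TC^*(\lambda)$ has no singular value above one, so it does not separate the active directions from the threshold. As in primal-dual active set methods (Hinterm\"uller et al., 2002), we add a multiple of the primal variable. For $t\ge0$ define
\[
H_t(C)=X^TC+tX^+\Bigl(\frac Y\lambda-C\Bigr),\qquad \ell_t=\|X^T-tX^+\|_2 .
\]
By \eqref{unique}, $H_t(C^*(\lambda))=X^TC^*(\lambda)+tB^*(\lambda)/\lambda$. The shift also makes the test less sensitive to errors in $C$, because $\ell_0=b$ while $\ell_{ab}=b-a$.

\begin{Theorem}[\textbf{PSRt}]\label{psrt}
Suppose $\|C^*(\lambda)-\hat C\|_F\le\rho$. Let $t\ge0$ and $h_j=\sigma_j(H_t(\hat C))$.
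\begin{enumerate}
\item[(i)] If $\sum_{j\le i}(1-h_j)_+^2>\ell_t^2\rho^2$, then $\rank B^*(\lambda)\le i-1$.
\item[(ii)] If $\sum_{j\ge i}(h_j-1)_+^2>\ell_t^2\rho^2$, then $\rank B^*(\lambda)\ge i$.
\end{enumerate}
\end{Theorem}

Taking $t=0$ and keeping only the term $j=i$ in (i) gives \eqref{psr}. Thus PSRt certifies everything that PSR+ does, and the same holds for the test \eqref{psr} on any other safe ball.

\subsection{PSRc}
We now choose the ball and the shift together, and obtain a rule in which $X$ enters only through its condition number and the numbers $z_j$ below. For $0<\lambda<\lambda_0$, let
\[
z_j=\sigma_j\bigl(X^TC^*(\lambda_0)\bigr),\qquad E_s(\lambda)=\Bigl(\sum_{j=1}^m(\lambda_0z_j-\lambda)_+^s\Bigr)^{1/s}.
\]
The quantity $E_s(\lambda)$ measures how much the residual at $\lambda_0$ violates the dual constraint at $\lambda$.

\begin{Theorem}[\textbf{PSRc}]\label{psrc}
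If $0<\lambda<\lambda_0$ and
\begin{equation}\label{crule}
\lambda_0z_i+\gamma E_2(\lambda)<\lambda,
\end{equation}
then $\rank B^*(\lambda)\le i-1$. In particular, with $\beta=\gamma\sqrt{i-1}$,
\begin{equation}\label{interval}
\lambda_0\,\frac{z_i+\beta}{1+\beta}<\lambda<\lambda_0\quad\Longrightarrow\quad\rank B^*(\lambda)\le i-1 .
\end{equation}
\end{Theorem}

Neither $\|Y\|_F$ nor the dimensions $n,p,q$ appear here. The strong rule of Tibshirani et al. (2012), applied to singular values, is \eqref{interval} with $\beta=1$. It is therefore safe whenever $\gamma\sqrt{i-1}\le1$.

To discuss optimality, let $\beta_i^*(\kappa)$ be the infimum of all $\beta\ge0$ such that \eqref{interval} holds for all dimensions, all designs with condition number $\kappa$, all $Y$ and all $\lambda_0$. Theorem \ref{psrc} says that $\beta_i^*(\kappa)\le\gamma\sqrt{i-1}$.

\begin{Theorem}\label{sharp}
\begin{enumerate}
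\item[(i)] For every $\kappa>1$, $\beta_2^*(\kappa)=\gamma$. Hence the constant $\gamma$ in \eqref{crule} cannot be lowered for any $\kappa>1$.
\item[(ii)] For every $i\ge2$, $\displaystyle\lim_{\kappa\to\infty}\frac{\beta_i^*(\kappa)}{\gamma\sqrt{i-1}}=1$.
\end{enumerate}
\end{Theorem}

\subsection{PSRs}
Theorem \ref{sharp}(ii) fixes the rank and lets $\kappa$ grow. If instead $\kappa$ is fixed and the rank grows, the square root can always be improved. Let $\mathcal R$ be the map
\[
\mathcal R\Bigl(\sum_j\sigma_ju_jv_j^T\Bigr)=\sum_j\bigl(\sigma_j-2\min\{\sigma_j,1\}\bigr)u_jv_j^T .
\]
By \eqref{svd}, $\mathcal R(B+Z)=B-Z$ whenever $Z\in\partial\|B\|_*$. The next lemma is a quantitative form of the theorem of Davies (1988) on the operator absolute value.

\begin{Lemma}\label{lip}
Let $s_0\ge4$ be a power of two and $2\le s\le s_0$. Then $\|\mathcal R(H)-\mathcal R(H')\|_{(s)}\le\varrho\|H-H'\|_{(s)}$ for all matrices $H,H'$ of equal size, where
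\[
\varrho=\Bigl(1+2\cot\frac{\pi}{2s_0}\Bigr)^{\vartheta},\qquad \vartheta=\frac{1/2-1/s}{1/2-1/s_0}.
\]
\end{Lemma}

The constant $\varrho$ tends to one as $s\to2$. We combine it with the contraction factor $\delta<1$ that is familiar from splitting methods (Giselsson and Boyd, 2017). This way of passing beyond the exponent two is borrowed from the elliptic estimate of Meyers (1963).

\begin{Theorem}[\textbf{PSRs}]\label{psrs}
Let $s,\varrho$ be as in Lemma \ref{lip} with $\delta\varrho<1$, and let $c\ge2\delta^2\varrho/(1-\delta\varrho)$. If $0<\lambda<\lambda_0$ and
\[
\lambda_0z_i+cE_s(\lambda)<\lambda,
\]
then $\rank B^*(\lambda)\le i-1$. Hence \eqref{interval} holds with $\beta=c(i-1)^{1/s}$. In particular:
\begin{enumerate}
\item[(i)] for every design, \eqref{interval} holds with $\beta=10\gamma\,(i-1)^{\frac12-\frac1{8\kappa}}$;
\item[(ii)] if $0<\delta\le1/16$, it holds with $\beta=2\delta\,(i-1)^{8\delta}$.
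\end{enumerate}
\end{Theorem}

By Theorem \ref{sharp}(ii), the exponent in (i) cannot be replaced by a fixed number below $1/2$, even if $10$ is replaced by a larger absolute constant.

\subsection{PSRg}
Without a previous solution, Shang and Kong (2019, Theorems 3.2 and 3.6) take $\lambda_0=\lambda_{max}$ and obtain explicit thresholds. Since $\|X\|_2\|Y\|_F\ge\lambda_{max}$, these thresholds never fall below $\lambda_{max}/3$. The next rule has no such floor and does not involve $\kappa$. Put
\[
s_i=\sigma_i(X^TY),\qquad g_i=(s_1s_2\cdots s_i)^{1/i}.
\]

\begin{Theorem}[\textbf{PSRg}]\label{psrg}
For every design and every $\lambda>0$,
\begin{equation}\label{grule}
\#\{i:s_i>\lambda\}\ \le\ \rank B^*(\lambda)\ \le\ \#\{i:g_i>\lambda\}.
\end{equation}
Conversely, fix $S\in\R^{p\times q}$ and $\lambda>0$, and compute the two bounds from the singular values of $S$. For every integer $r$ between them, there are data with $X^TY=S$ and $\rank B^*(\lambda)=r$.
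\end{Theorem}

\begin{Remark}
PSR+ and PSRc are both instances of PSRt, with different balls and shifts. PSRc alone need not improve on PSR+ for every data set, since $\kappa$ may be large because of a direction that plays no role in the fit. PSRs and PSRg do not come from Frobenius balls. All the rules are safe, so one may use the union of their intervals.
\end{Remark}

\section{Comparison studies}
In this section we compare the certified steps analytically. We write $\eta=\lambda_0/\lambda-1$, so that the interval in \eqref{interval} is $0<\eta<(1-z_i)/(z_i+\beta)$.

\subsection{Earlier safe regions}
Let $\lambda<\lambda_0<\lambda_{max}$, $B_0=B^*(\lambda_0)$, $C_0=C^*(\lambda_0)$ and $r=\rank B_0$. The Sasvi dome is
\[
\Omega=\bigl\{C:\ \langle C-C_0,\,Y/\lambda-C\rangle\ge0,\ \ \langle XB_0,\,C-C_0\rangle\le0\bigr\}.
\]
Combining its two inequalities shows that $\Omega$ lies in the ball of Lemma \ref{ball} for $(\tau B_0,C_0)$, for every $\tau\ge0$. These balls include that of PSR+ and the RYU ball of $(B_0,C_0)$, which in turn lies in the gap ball (Tran et al., 2023).

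\begin{Proposition}\label{dome}
Suppose $\zeta=(\sum_{j>r+1}z_j^2)^{1/2}>0$. If $\eta\ge2\kappa(1-z_{r+1})/\zeta$, then $\Omega$ contains a point $C$ with $\sigma_{r+1}(X^TC)\ge1$.
\end{Proposition}

Thus a rule that verifies $\sigma_{r+1}(X^TC)<1$ throughout any of these regions cannot certify a longer step, even if it maximizes exactly. When $z_{r+1}<1$, our step is larger by a factor of at least
\[
\frac{\zeta}{2\kappa(1+\beta)},\qquad \beta=\gamma\min\bigl\{r^{1/2},\ 10\,r^{\frac12-\frac1{8\kappa}}\bigr\}.
\]
Suppose that $\kappa$ is fixed and that the inactive $z_j$ exceeding $1/2$ number at least a fixed fraction of $m$. Then this factor is at least of order $\sqrt m$ for bounded $r$, and at least of order $m^{1/(8\kappa)}$ for every $r$.

\subsection{Gaussian design}
The simulation of Shang and Kong (2019) uses a $100\times5000$ standard Gaussian design. By Davidson and Szarek (2001, Theorem II.13), its singular values lie within $14$ of $\sqrt{5000}$ with probability at least $1-2e^{-8}>0.999$. On this event $\kappa<3/2$ and $\gamma<1/12$, so $\gamma\sqrt{i-1}<0.83$ for all $i\le100$. Hence, for every $Y$ and $\lambda_0$, PSRc certifies at least the interval of the strong rule, $\lambda_0(1+z_i)/2<\lambda<\lambda_0$.

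\section{Conclusion}
We have shown that the margin $1-z_i$, the rank and the condition number guarantee a safe step for NMLR, whatever the ambient dimension. The constant of PSRc is exact at rank one, and asymptotically exact at every rank as $\kappa\to\infty$. PSRs improves its order in the rank for every fixed $\kappa$, and PSRg settles the case in which only $X^TY$ is known. We have not determined the best exponent of the rank for fixed $\kappa$, and we do not claim that the exponents in Theorem \ref{psrs} are optimal.

\section*{Appendix A: Matrix tools}
\subsection*{Appendix A1: Standard facts}
\begin{enumerate}
\item[(F1)] If $|Mv|\le\theta|v|$ on a subspace of codimension at most $i-1$, then $\sigma_i(M)\le\theta$.
\item[(F2)] $\sum_j(\sigma_j(M)-\sigma_j(M'))^2\le\|M-M'\|_F^2$ (Mirsky, 1960).
\item[(F3)] Let $s_1\ge\dots\ge s_r>0$ and $\mu_1\ge\dots\ge\mu_r>0$ satisfy $\prod_{j\le l}\mu_j\le\prod_{j\le l}s_j$ for all $l$, with equality for $l=r$. Then some real $r\times r$ matrix has singular values $s_j$ and eigenvalues $\mu_j$ (Horn, 1954; Li and Mathias, 2001).
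\item[(F4)] A real diagonalizable matrix with positive eigenvalues is a product of two positive definite matrices, since $Q\Theta Q^{-1}=(QQ^T)(Q^{-T}\Theta Q^{-1})$.
\item[(F5)] If a linear map on complex matrices has norm at most $1$ for $\|\cdot\|_{(2)}$ and at most $L$ for $\|\cdot\|_{(s_0)}$, then it has norm at most $L^\vartheta$ for $\|\cdot\|_{(s)}$, where $1/s=(1-\vartheta)/2+\vartheta/s_0$ and $0\le\vartheta\le1$. This is the Riesz--Thorin theorem for Schatten classes (Gohberg and Krein, 1970).
\end{enumerate}

\subsection*{Appendix A2: The Schatten estimate}
\textbf{Proof of Lemma \ref{lip}}
\begin{proof}
\underline{Step 1}. Let $T=P+\mathrm iQ$ be nilpotent, with $P,Q$ Hermitian. We recall the classical bound (Gohberg and Krein, 1970)
\begin{equation}\label{gk}
\|Q\|_{(s)}\le c_s\|P\|_{(s)},\qquad c_s=\cot\frac\pi{2s},\quad s=2,4,8,\dots
\end{equation}
(For sharp inequalities of this type at other exponents, which we do not need, see Long, 2026.) For $s=2$ it follows from $\tr T^2=0$. If it holds for $s$, apply it to the nilpotent matrix $-\mathrm iT^2=(PQ+QP)+\mathrm i(Q^2-P^2)$. H\"older's inequality gives
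\[
\|Q\|_{(2s)}^2\le\|P\|_{(2s)}^2+2c_s\|P\|_{(2s)}\|Q\|_{(2s)} .
\]
This proves \eqref{gk} for $2s$, because $c_s+\sqrt{1+c_s^2}=c_{2s}$.

\underline{Step 2}. Let $\Sigma_{jl}=\sign(\xi_j-\xi'_l)$ for real numbers with $\xi_j\ne\xi'_l$, and let $\circ$ be the entrywise product. For a complex matrix $E$ put
\[
T=\begin{pmatrix}0&E+\Sigma\circ E\\(E-\Sigma\circ E)^*&0\end{pmatrix}.
\]
After the indices are sorted by the labels $\xi_j,\xi'_l$, this matrix is strictly triangular. Its parts $P$ and $Q$ have zero diagonal blocks and upper right blocks $E$ and $-\mathrm i\,\Sigma\circ E$. So \eqref{gk} gives $\|\Sigma\circ E\|_{(s_0)}\le c_{s_0}\|E\|_{(s_0)}$.

For distinct nonzero reals $x,y$, a check of the possible signs gives
\[
\psi(x,y):=\frac{|x|-|y|}{x-y}=\int_0^1\sign\bigl(\chi_w(x)+\chi_w(y)\bigr)\,dw,
\]
where $\chi_w(x)=(1-w)x$ for $x>0$ and $\chi_w(x)=wx$ for $x<0$. For all but finitely many $w$, the matrix $(\sign(\chi_w(x_j)+\chi_w(y_l)))$ has the form $\Sigma$. Hence entrywise multiplication by $(\psi(x_j,y_l))$ also has norm at most $c_{s_0}$ for $\|\cdot\|_{(s_0)}$.

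\underline{Step 3}. The function $f(x)=x-|x+1|+|x-1|$ is odd and $1$-Lipschitz, and equals $x-2\min\{x,1\}$ for $x\ge0$. Let $A=U\,\mathrm{diag}(x_j)U^T$ and $A'=U'\mathrm{diag}(y_l)U'^T$ be spectral decompositions of symmetric matrices. Assume first that $x_j\ne y_l$ for all $j,l$ and that no eigenvalue is $\pm1$. Then
\[
U^T\bigl(f(A)-f(A')\bigr)U'=\Phi\circ\bigl(U^T(A-A')U'\bigr),
\]
where
\[
\Phi_{jl}=\frac{f(x_j)-f(y_l)}{x_j-y_l}=1-\psi(x_j+1,y_l+1)+\psi(x_j-1,y_l-1).
\]
Multiplication by $\Phi$ has norm at most $1$ for $\|\cdot\|_{(2)}$ and at most $1+2c_{s_0}$ for $\|\cdot\|_{(s_0)}$. By (F5), $\|f(A)-f(A')\|_{(s)}\le\varrho\|A-A'\|_{(s)}$. By continuity this holds for all symmetric $A,A'$. The lemma follows from
\[
f\begin{pmatrix}0&H\\H^T&0\end{pmatrix}=\begin{pmatrix}0&\mathcal R(H)\\\mathcal R(H)^T&0\end{pmatrix}.\qedhere
\]
\end{proof}

\section*{Appendix B: Proofs for Sections 3 and 4}
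\textbf{Proof of Theorem \ref{psrt}}
\begin{proof}
Let $r=\rank B^*(\lambda)$ and $h_j^*=\sigma_j(H_t(C^*(\lambda)))$. By \eqref{svd}, $h_j^*\ge1$ for $j\le r$ and $h_j^*\le1$ for $j>r$. By (F2),
\[
\sum_j(h_j^*-h_j)^2\le\|(X^T-tX^+)(C^*(\lambda)-\hat C)\|_F^2\le\ell_t^2\rho^2 .
\]
If $r\ge i$, the left side is at least $\sum_{j\le i}(1-h_j)_+^2$. If $r\le i-1$, it is at least $\sum_{j\ge i}(h_j-1)_+^2$. Both claims follow by contraposition.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{psrc}}
\begin{proof}
Let $B_0=B^*(\lambda_0)$ and $C_0=C^*(\lambda_0)$, and write $B_0$ and $X^TC_0$ as in \eqref{svd}. Put $t=ab$, $x_j=\lambda_0z_j/\lambda$ and
\[
M=\sum_jx_ju_jv_j^T,\qquad N=\sum_j(x_j-1)_+u_jv_j^T,\qquad \tilde Z=M-N,
\]
\[
\tilde B=B_0+\frac\lambda tN,\qquad \tilde C=\frac{\lambda_0}\lambda C_0-(X^+)^TN .
\]
Then $\|N\|_{(s)}=E_s(\lambda)/\lambda$. The columns of $N$ lie in the range of $X^T$, so
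\[
X^T\tilde C=\tilde Z=\sum_j\min\{x_j,1\}u_jv_j^T .
\]
If $d_j>0$, then $x_j=\lambda_0/\lambda>1$. Thus $\tilde B$ involves only indices with $x_j>1$, and $\tilde Z\in\partial\|\tilde B\|_*$ by \eqref{svd}.

We apply Lemma \ref{ball}. Since $Y-XB_0=\lambda_0C_0$, we get $V=((X^+)^T-X/t)N$. Moreover $\|(X^+)^T-X/t\|_2=\ell_t/t$ and $\ell_t=b-a$. So the ball has center $\hat C=\tilde C+V/2$ and a radius $\rho$ with
\[
\ell_t\rho\le\frac{(b-a)^2}{2ab}\|N\|_F=\frac{\gamma E_2(\lambda)}\lambda .
\]

Condition \eqref{crule} implies $x_i<1$. Hence $N$ and $B_0$ vanish on $\mathcal V=\{v_1,\dots,v_{i-1}\}^\perp$. For $v\in\mathcal V$ we obtain $\hat Cv=(\lambda_0/\lambda)C_0v=Yv/\lambda$, and therefore $H_t(\hat C)v=Mv$. By (F1), $h_i\le x_i$. Now \eqref{crule} gives $1-h_i>\ell_t\rho$, and Theorem \ref{psrt}(i) applies.

Finally, let $\lambda$ lie in the interval in \eqref{interval}. Then $\lambda_0z_i+\beta(\lambda_0-\lambda)<\lambda$. In particular only the indices $j<i$ contribute to $E_s(\lambda)$, and so
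\begin{equation}\label{excess}
E_s(\lambda)\le(i-1)^{1/s}(\lambda_0-\lambda).
\end{equation}
With $s=2$ and $\beta=\gamma\sqrt{i-1}$ this yields \eqref{crule}.
\end{proof}

For Theorem \ref{sharp} we need a lemma that turns a linear system into a lower bound. In it, square matrices are split into blocks of sizes $r\ge1$, $r'\ge0$ and $1$.

\begin{LemmaB}
Let $X$ be invertible of order $r+r'+1$ with condition number $\kappa$. Let $D$ and $\Gamma$ be positive definite of orders $r$ and $r'$. There is a unique symmetric $\Delta$ with $\Delta_{22}=0$, $\Delta_{23}=0$ and $\Delta_{33}=0$ such that $\Lambda=G\Delta+\Delta G-2I$ satisfies
\begin{equation}\label{lin}
\Lambda_{11}=0,\qquad D\Lambda_{12}+\Delta_{12}\Gamma=0,\qquad \Lambda_{13}=0 .
\end{equation}
With $L=-\Lambda_{33}/2$, we have $\beta_{r+1}^*(\kappa)\ge L-1$.
\end{LemmaB}
\begin{proof}
The system \eqref{lin} for $(\Delta_{11},\Delta_{12},\Delta_{13})$ is square. A solution of the homogeneous system satisfies
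\[
2\tr(\Delta G\Delta)=\tr\bigl(\Delta(G\Delta+\Delta G)\bigr)=-2\tr(\Delta_{12}^TD^{-1}\Delta_{12}\Gamma)\le0,
\]
so it is zero. This proves existence and uniqueness.

We may assume $L>1$. From now on we solve \eqref{lin} with the prescribed value $\Delta_{33}=w>0$ in place of $0$. The resulting number $L_w=-\Lambda_{33}/2$ tends to $L$ as $w\to0$. Fix $w$ so small that $L_w>0$.

\underline{Step 1: data with a prescribed solution}. Let $W,P$ be positive semidefinite with $WP=0$ and $\|P\|_2<1$. Define the positive definite matrix
\[
Q(W,P)=(I+GW)(I-P)(I+WG)=I+GW+WG+GW^2G-P .
\]
Put $S=Q(W,P)^{1/2}$, $Z=(I+GW)^{-1}S$ and $B=WZ$. Then $ZZ^T=I-P$ and $BB^T=W^2$. Hence $\|Z\|_2\le1$ and $\langle Z,B\rangle=\tr W=\|B\|_*$, that is, $Z\in\partial\|B\|_*$. Also $S=GB+Z$. By \eqref{kkt}, if $X^TY=\mu S$ with $\mu>0$, then $B^*(\mu)=\mu B$ and $X^TC^*(\mu)=Z$.

\underline{Step 2: two nearby pairs}. Let $\hat D=D\oplus0\oplus0$ and $\hat\Gamma=0\oplus\Gamma\oplus0$. Let $\Xi$ be the skew-symmetric matrix with zero diagonal blocks and
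\[
\Xi_{12}=-D^{-1}\Delta_{12},\qquad \Xi_{13}=-D^{-1}\Delta_{13},\qquad \Xi_{23}=-\Gamma^{-1}\Lambda_{23}.
\]
For $\tau>0$ define
\begin{align*}
W_0&=\tau\hat D, & W_1&=e^{\tau\Xi}\bigl(\tau\hat D+\tau^2(\Delta_{11}\oplus0\oplus w)\bigr)e^{-\tau\Xi},\\
P_0&=\tau\hat\Gamma+\tau^2(0\oplus0\oplus2L_w), & P_1&=e^{\tau\Xi}\bigl(\tau\hat\Gamma+\tau^2(0\oplus\Lambda_{22}\oplus0)\bigr)e^{-\tau\Xi}.
\end{align*}
For small $\tau$, both pairs $(W_0,P_0)$ and $(W_1,P_1)$ satisfy the assumptions of Step 1. The commutator $\Xi\hat D-\hat D\Xi$ consists of the off-diagonal blocks of $\Delta$. By \eqref{lin}, $\Xi\hat\Gamma-\hat\Gamma\Xi$ consists of the off-diagonal blocks of $\Lambda$. Therefore, as $\tau\to0$,
\[
W_1-W_0=\tau^2\Delta+O(\tau^3),\qquad P_1-P_0=\tau^2\Lambda+O(\tau^3),\qquad W_1^2-W_0^2=O(\tau^3).
\]
Write $Q_l=Q(W_l,P_l)$ and $\lambda_0=1+\tau^2$. Since $G\Delta+\Delta G-\Lambda=2I$ and $Q_0=I+O(\tau)$,
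\[
Q_1=Q_0+2\tau^2I+O(\tau^3)=\lambda_0^2Q_0+O(\tau^3).
\]
The square root is Lipschitz near $I$, so $Q_1^{1/2}=\lambda_0Q_0^{1/2}+O(\tau^3)$.

\underline{Step 3: the lower bound}. Choose $Y$ with $X^TY=\lambda_0Q_0^{1/2}$. By Step 1, the numbers $z_j^2$ at $\lambda_0$ are the eigenvalues of $I-P_0$. For small $\tau$ this gives $z_{r+1}=(1-2L_w\tau^2)^{1/2}$.

If $B,B'$ solve \eqref{primal} at $\lambda=1$ for the values $S,S'$ of $X^TY$, monotonicity of the subdifferential gives $a^2\|B-B'\|_F\le\|S-S'\|_F$. For the value $Q_1^{1/2}$, the singular values of the solution are the eigenvalues of $W_1$, and the $(r+1)$th of them is $w\tau^2$. Hence, for our $Y$ and small $\tau$,
\[
\sigma_{r+1}(B^*(1))\ge w\tau^2-O(\tau^3)>0 .
\]
If \eqref{interval} is valid for $i=r+1$ with some $\beta$, then $\lambda=1$ lies outside its interval. Thus
\[
1+\beta\le(1+\tau^2)(z_{r+1}+\beta)=1+\beta+(1+\beta-L_w)\tau^2+O(\tau^4).
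\]
Letting $\tau\to0$ and then $w\to0$ gives $\beta\ge L-1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{sharp}}
\begin{proof}
By Theorem \ref{psrc}, only the lower bounds are needed.

(i) Take $r=1$, $r'=0$, $D=1$, $h=\sqrt{2\gamma}$ and
\[
X=\begin{pmatrix}1&h\\0&1\end{pmatrix},\qquad \Delta=\begin{pmatrix}1+h^2/2&-h/2\\-h/2&0\end{pmatrix}.
\]
The matrix $G$ has determinant $1$ and trace $2+h^2=\kappa+1/\kappa$, so $X$ has condition number $\kappa$. Direct multiplication gives $G\Delta+\Delta G-2I=0\oplus(-2-h^2)$. Thus $L=1+\gamma$, and Lemma B.1 applies.

(ii) Take $r'=r=i-1$. Choose $k\in\R^r$ with distinct entries in $(0,r^{-1/4})$, and for $\xi>0$ put
\[
K=\begin{pmatrix}\xi I_r\\k^T\end{pmatrix},\qquad A=K^TK=kk^T+\xi^2I .
\]
The diagonal entries of $I-A^2$ are $1-(|k|^2+2\xi^2)k_j^2-\xi^4$. They are distinct, and since $|k|^2k_j^2<1$ we can fix $\xi$ so small that they are positive. Let $T$ be the upper triangular matrix with $T+T^T=2(I-A^2)$. Its eigenvalues are distinct and positive. By (F4), $T=\xi^2D^{-1}\Gamma$ for some positive definite $D,\Gamma$. We apply Lemma B.1 with these $D,\Gamma$ and, for $0<\varepsilon\le1$,
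\[
X=\begin{pmatrix}\varepsilon I_r&0\\K&\varepsilon^{-1}I_{r+1}\end{pmatrix},\quad
X^{-1}=\begin{pmatrix}\varepsilon^{-1}I_r&0\\-K&\varepsilon I_{r+1}\end{pmatrix},\quad
G=\begin{pmatrix}A+\varepsilon^2I&\varepsilon^{-1}K^T\\\varepsilon^{-1}K&\varepsilon^{-2}I\end{pmatrix}.
\]
The condition number is continuous in $\varepsilon$ and equals $\varepsilon^{-2}(1+o(1))$ as $\varepsilon\to0$. So it takes all large values, and $2\varepsilon^2\gamma\to1$.

Write $\Delta_{11}=\varepsilon^{-2}P$ and $(\Delta_{12},\Delta_{13})=\varepsilon^{-1}F$, and set
\[
J=-D^{-1}F(\Gamma\oplus0)-(A+\varepsilon^2I)F .
\]
Block multiplication gives
\begin{align*}
\varepsilon^3(\Lambda_{12},\Lambda_{13})&=F+PK^T+\varepsilon^2(A+\varepsilon^2I)F,\\
\varepsilon^2\Lambda_{11}&=(F+PK^T)K+K^T(F+PK^T)^T+2\varepsilon^2(P-I).
\end{align*}
Hence \eqref{lin} is equivalent to
\begin{equation}\label{scaled}
F+PK^T=\varepsilon^2J,\qquad JK+K^TJ^T+2P=2I .
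\end{equation}
This is a square linear system for the symmetric matrix $P$ and the matrix $F$, with coefficients continuous at $\varepsilon=0$. Since $K^T(\Gamma\oplus0)K=\xi^2\Gamma$, at $\varepsilon=0$ it reads
\[
F=-PK^T,\qquad \xi^2(D^{-1}P\Gamma+\Gamma PD^{-1})+2APA+2P=2I .
\]
The inner product of the last left side with $P$ is at least $2\|P\|_F^2$, so this system is nonsingular. By the choice of $T$, its solution is $P=I/2$, $F=-K^T/2$. Therefore the solution of \eqref{scaled} satisfies $F\to-K^T/2$ as $\varepsilon\to0$.

Finally, $\Lambda_{33}=2\varepsilon^{-2}(KF)_{r+1,r+1}-2$, so $\varepsilon^2(L-1)\to|k|^2/2$. Lemma B.1 gives $\liminf_{\kappa\to\infty}\beta_i^*(\kappa)/\gamma\ge|k|^2$. We can choose $|k|^2$ arbitrarily close to $\sqrt r$, which completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{psrs}}
\begin{proof}
We keep the notation of the proof of Theorem \ref{psrc}. The hypothesis again implies $x_i<1$. Put $\tilde G=G/t$, $Z=X^TC^*(\lambda)$, $B'=tB^*(\lambda)/\lambda$ and $\tilde B'=t\tilde B/\lambda$. The conditions \eqref{kkt} at $\lambda$ and at $\lambda_0$ give
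\[
\tilde GB'+Z=\frac{X^TY}\lambda=\tilde G(\tilde B'-N)+\tilde Z+N .
\]
With $\Delta_\pm=(B'\pm Z)-(\tilde B'\pm\tilde Z)$, this becomes
\begin{equation}\label{cayley}
\Delta_+=-(\tilde G+I)^{-1}(\tilde G-I)(\Delta_-+2N).
\end{equation}
The columns of $\Delta_-$ and $N$ lie in the range of $X^T$. There the eigenvalues of $\tilde G$ lie in $[1/\kappa,\kappa]$, so $(\tilde G+I)^{-1}(\tilde G-I)$ has norm at most $\delta$. Since $\Delta_-=\mathcal R(B'+Z)-\mathcal R(\tilde B'+\tilde Z)$, Lemma \ref{lip} and \eqref{cayley} give
\[
\|\Delta_-\|_{(s)}\le\varrho\|\Delta_+\|_{(s)}\le\delta\varrho\bigl(\|\Delta_-\|_{(s)}+2\|N\|_{(s)}\bigr).
\]
Thus $\|\Delta_-\|_2\le\|\Delta_-\|_{(s)}\le2\delta\varrho\|N\|_{(s)}/(1-\delta\varrho)$.

For $v\in\mathcal V$ we have $Nv=0$ and $(\tilde B'+\tilde Z)v=Mv$. A second use of \eqref{cayley} gives
\[
|(B'+Z)v|\le|Mv|+\delta|\Delta_-v|\le\Bigl(x_i+\frac{cE_s(\lambda)}\lambda\Bigr)|v| .
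\]
By (F1), $\sigma_i(B'+Z)<1$, and \eqref{svd} gives $\rank B^*(\lambda)\le i-1$. The statement about \eqref{interval} follows from \eqref{excess}.

For (i), take $s_0=4$ and $1/s=1/2-1/(8\kappa)$. Then $\vartheta=1/(2\kappa)$ and $\varrho=(1+\sqrt2)^{1/\kappa}\le e^{1/\kappa}$. Since $\delta\le e^{-2/\kappa}$, we have $\delta\varrho\le\sqrt\delta<1$. Hence
\[
\frac{2\delta^2\varrho}{1-\delta\varrho}\le\gamma\varrho\,\frac{1-\delta^2}{1-\sqrt\delta}\le4(1+\sqrt2)\gamma\le10\gamma .
\]
For (ii), let $s=s_0$ be the power of two with $1/(8\delta)<s\le1/(4\delta)$. Then $s\ge4$ and $\varrho\le1+4s/\pi\le2s$. So $\delta\varrho\le1/2$, and we may take $c=2\delta$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{psrg}}
\begin{proof}
Let $S=X^TY$, $Z=X^TC^*(\lambda)$ and $r=\rank B^*(\lambda)$. By \eqref{kkt}, $S=GB^*(\lambda)+\lambda Z$. Hence $|Sv|\le\lambda|v|$ on the kernel of $B^*(\lambda)$, and (F1) gives the lower bound in \eqref{grule}.

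For the upper bound, let $r\ge1$ and let $B^*(\lambda)=UDV^T$ be a compact singular value decomposition. Then
\[
U^TSV=(U^TGU)D+\lambda I_r .
\]
The columns of $U$ lie in the range of $X^T$, so $U^TGU$ is positive definite, and $(U^TGU)D$ has positive eigenvalues. Therefore $s_1\cdots s_r\ge\det(U^TSV)>\lambda^r$. Since $(g_i)$ is nonincreasing, the upper bound follows.

For the converse, let $r$ lie between the two bounds. If $r=0$, take $X=I$ and $Y=S$. Otherwise $g_r>\lambda$, and $s_j\le\lambda$ for $j>r$. We first find a real diagonalizable matrix $T$ with singular values $s_1,\dots,s_r$ and all eigenvalues above $\lambda$.

If $s_1=s_r$, take $T=s_1I$. If not, then $g_l>g_r$ for all $l<r$. For small $\varepsilon>0$, the numbers $\mu_j=g_re^{\varepsilon(r+1-2j)}$, $1\le j\le r$, are distinct, exceed $\lambda$ and satisfy the conditions of (F3). This gives $T$.

By (F4), $T-\lambda I=AD$ with $A,D$ positive definite. Multiplying $X$ and $Y$ on the right by orthogonal matrices does not change the rank of the solution. So we may assume $S=T\oplus S'$ with $\|S'\|_2\le\lambda$. Take $X=A^{1/2}\oplus I_{p-r}$, $Y=X^{-1}S$ and $B=D\oplus0$. Then
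\[
X^T(Y-XB)/\lambda=I_r\oplus(S'/\lambda)\in\partial\|B\|_* .
\]
Hence $B$ is the solution, and its rank is $r$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{dome}}
\begin{proof}
Write $B_0$ and $X^TC_0$ as in \eqref{svd}, and abbreviate $z=z_{r+1}$, $u=u_{r+1}$, $v=v_{r+1}$. Since $\zeta>0$, we have $z>0$, so $u$ lies in the range of $X^T$. Put
\[
y=(1-z)(X^+)^Tu,\qquad \Pi=\sum_{j>r+1}v_jv_j^T,\qquad C=C_0+yv^T+\frac\eta2C_0\Pi .
\]
Then $X^TCv_j=u_j$ for $j\le r+1$, so $\sigma_{r+1}(X^TC)\ge1$. Also $\langle XB_0,C-C_0\rangle=0$, because $B_0v=0$ and $B_0\Pi=0$.

We have $y^TC_0v=z(1-z)u^TG^+u\ge0$, $|y|\le(1-z)/a$ and $\|C_0\Pi\|_F\ge\zeta/b$. Since $Y/\lambda=XB_0/\lambda+(1+\eta)C_0$,
\[
\Bigl\langle C-C_0,\frac Y\lambda-C\Bigr\rangle=\eta\,y^TC_0v-|y|^2+\frac{\eta^2}4\|C_0\Pi\|_F^2\ge\frac{\eta^2\zeta^2}{4b^2}-\frac{(1-z)^2}{a^2}\ge0 .
\]
Thus $C\in\Omega$.
\end{proof}

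\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366.

Davies, E. B. (1988). Lipschitz continuity of functions of operators in the Schatten classes. \emph{J. London Math. Soc.} 37, 148--157.

El Ghaoui, L., Viallon, V. and Rabbani, T. (2012). Safe feature elimination in sparse supervised learning. \emph{Pacific J. Optim.} 8, 667--698.

Fercoq, O., Gramfort, A. and Salmon, J. (2015). Mind the duality gap: safer rules for the Lasso. \emph{ICML}.

Giselsson, P. and Boyd, S. (2017). Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control} 62, 532--544.

Gohberg, I. C. and Krein, M. G. (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.

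Hinterm\"uller, M., Ito, K. and Kunisch, K. (2002). The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.} 13, 865--888.

Horn, A. (1954). On the eigenvalues of a matrix with prescribed singular values. \emph{Proc. Amer. Math. Soc.} 5, 4--7.

Li, C.-K. and Mathias, R. (2001). Construction of matrices with prescribed singular values and eigenvalues. \emph{BIT} 41, 115--126.

Liu, J., Zhao, Z., Wang, J. and Ye, J. (2014). Safe screening with variational inequalities and its application to Lasso. \emph{ICML}.

Long, Z. (2026). Sharp noncommutative Hilbert and Riesz inequalities: classification and spectral corrections. arXiv:2610.10158.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} 17, 189--206.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.} 11, 50--59.

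Shang, P. and Kong, L. (2019). Tuning parameter selection rules for nuclear norm regularized multivariate linear regression. arXiv:1901.06478.

Shang, P. and Kong, L. (2021). Regularization parameter selection for the low rank matrix recovery. \emph{J. Optim. Theory Appl.} 189.

Shang, P. and Kong, L. (2024). Safe subspace screening for the adaptive nuclear norm regularized trace regression. arXiv:2404.07459.

Tibshirani, R., Bien, J., Friedman, J., Hastie, T., Simon, N., Taylor, J. and Tibshirani, R. J. (2012). Strong rules for discarding predictors in lasso-type problems. \emph{J. R. Stat. Soc. B} 74, 245--266.

Tran, T.-L., Elvira, C., Dang, H.-P. and Herzet, C. (2023). One to beat them all: ``RYU'', a unifying framework for the construction of safe balls. arXiv:2312.00640.

Wang, J., Wonka, P. and Ye, J. (2015). Lasso screening rules via dual polytope projection. \emph{J. Mach. Learn. Res.} 16, 1063--1101.

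Watson, G. A. (1992). Characterization of the subdifferential of some matrix norms. \emph{Linear Algebra Appl.} 170, 33--45.

Yamada, H. and Yamada, M. (2021). Dynamic Sasvi: strong safe screening for norm-regularized least squares. arXiv:2102.04108.

Yuan, M., Ekici, A., Lu, Z. and Monteiro, R. (2007). Dimension reduction and coefficient estimation in multivariate linear regression. \emph{J. R. Stat. Soc. B} 69, 329--346.

Zhou, Q. and Zhao, Q. (2015). Safe subspace screening for nuclear norm regularized least squares problems. \emph{ICML}.
\par}

\end{document}
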